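# Quadratic Termination Beyond Quadratics: A Sharp Deterministic Evaluation Count from Multiple Secant Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly convex quadratic in $n$ variables can be minimized from $n+1$ gradients, however ill-conditioned it is, because its secant equations are consistent with a symmetric matrix. We determine how much of this property survives when they are not. We consider functions whose Hessian lies everywhere between $(1-\delta)A$ and $(1+\delta)A$, where the positive definite matrix $A$ is unknown and may be arbitrarily ill-conditioned. Fix $\delta\in(0,1)$ and $\varepsilon\in(0,\frac12]$. We prove that the worst case number of function and gradient evaluations that a deterministic method needs, in exact arithmetic, to reduce the error in the function value by the factor $\varepsilon$ is

$$n+(1+o(1))\,\frac{n}{\ln n}\,\ln\frac1{1-\delta^2}\qquad(n\to\infty).$$

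The upper bound is attained by a BFGS method without line searches whose initial matrix satisfies $n$ symmetrized secant equations. The lower bound holds for every deterministic method. We also allow $\delta$ and $\varepsilon$ to vary with $n$ within stated limits, and deduce that for fixed $\varepsilon$, $n+O(1)$ evaluations suffice exactly when $\delta=O(n^{-1/2})$.

## 1. Introduction

Quasi-Newton methods for minimizing $f:\mathbb R^n\to\mathbb R$ learn the curvature of $f$ from steps $s_j$ and the corresponding gradient differences $y_j$. If these are the columns of $S$ and $Y$, one would like a Hessian approximation $H$ that obeys the *multiple secant equations*

$$HS=Y. \tag{1.1}$$

When $f$ is a strictly convex quadratic and $S$ is square and nonsingular, (1.1) determines the Hessian. Thus $n+1$ gradients determine the minimizer, regardless of conditioning. This *quadratic termination* property has guided the design of many algorithms, among them the projected updates of Davidon [1975].

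Schnabel [1983] showed that for $S$ of full column rank, (1.1) has a symmetric positive definite solution if and only if $Y^TS$ is symmetric and positive definite. For nonquadratic $f$ it usually is not symmetric. He regarded this as the reason that projected updates had not improved on the BFGS update. He proposed perturbing $Y$ to restore symmetry, and proved local superlinear convergence of the resulting methods. Other symmetrizations have been given by Scieur, Liu, Pumir, and Boumal [2021], Lee and Sun [2025], and Gubarev [2026]. This work leaves open how much the inconsistency of (1.1) must cost, and whether any method retains the advantage of quadratic termination when $f$ is not quadratic.

We answer these questions for the following class. For $0\le\delta<1$, let $\mathcal F(n,\delta)$ consist of the twice continuously differentiable $f$ for which there is a symmetric positive definite $A$ with

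$$(1-\delta)A\preceq\nabla^2f(x)\preceq(1+\delta)A\quad\text{for all }x\in\mathbb R^n. \tag{1.2}$$

Nothing else is assumed or known about $A$. The class $\mathcal F(n,0)$ consists of the strictly convex quadratics. A typical member for $\delta>0$ is $\sum_i\phi_i(a_i^Tx)$, where $|\phi_i''-1|\le\delta$ and the $a_i$ are any vectors that span $\mathbb R^n$.

A *deterministic method* evaluates $f$ and $\nabla f$ at $x_0=0$ and then at further points, and returns a point $\hat x$. Each point is a measurable function of the earlier answers, and may depend on $n$, $\delta$, and $\varepsilon$. Arithmetic is exact. Let $N(n,\delta,\varepsilon)$ be the least number of evaluations with which some such method guarantees

$$f(\hat x)-f_*\le\varepsilon\,(f(x_0)-f_*) \tag{1.3}$$

for all $f\in\mathcal F(n,\delta)$, where $f_*=\min f$. Define

$$\omega=\ln\frac1{1-\delta^2},\qquad L=\ln\frac1\varepsilon,\qquad R=\frac{n\omega}{L}.$$

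Our main result, Theorem 3.7, is that along any sequence of triples $(n,\delta,\varepsilon)$ with

$$0<\delta<1,\qquad 0<\varepsilon\le\tfrac12,\qquad R\to\infty,\qquad \omega/\ln R\to0, \tag{1.4}$$

we have

$$N(n,\delta,\varepsilon)=n+(1+o(1))\,\frac{n\omega}{\ln R}. \tag{1.5}$$

In particular, for fixed $\delta$ and $\varepsilon$ a nonquadratic function costs only $1+o(1)$ times the $n+1$ evaluations used for a quadratic. The excess is of order $n/\ln n$, and (1.5) gives its constant.

The closest earlier results are the global analyses of the BFGS method that descend from Powell [1976] and Byrd and Nocedal [1989]. Explicit rates are given by Jin, Jiang, and Mokhtari [2024], and in affine invariant form by Jin and Mokhtari [2025]. Their linear rates have the form $(1-c\,e^{-\psi_0/k})^k$, where $\psi_0$ measures the distance from the initial matrix to the Hessian. For an initial matrix chosen in advance, $\psi_0$ is unbounded on $\mathcal F(n,\delta)$. The guarantees of methods that learn a preconditioner, such as those of Kunstner, Portella, Schmidt, and Harvey [2023] and Gao, Chu, Ye, and Udell [2024], also depend on the conditioning in the given coordinates. We know of no earlier bound on $N(n,\delta,\varepsilon)$ that is finite for $\delta>0$. The lower bounds for quadratics, such as those of Nemirovsky and Yudin [1983] and Braverman, Hazan, Simchowitz, and Woodworth [2020], cannot exceed $n+1$.

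Section 2 proves the upper bound. We show that $n$ suitably chosen secant equations yield a matrix with $\psi_0\le n\omega$, whatever $A$ is, and we continue from this matrix with BFGS updates. Section 3 proves the lower bound, which is the main work of the paper. There we use the asymmetry of $Y^TS$ to conceal about $n\omega/\ln R$ directions of low curvature from any deterministic method, and show that almost every one of them costs an additional evaluation.

## 2. A quasi-Newton method using n secant equations

Algorithm 2.1 chooses its first $n$ steps so that $Y^TS$ is triangular. Theorem 2.2 bounds the error in the resulting Hessian approximation, and Theorem 2.3 converts this bound into an evaluation count. Throughout the paper $\|\cdot\|$ is the $l_2$ norm.

**Algorithm 2.1.** Let $\alpha>0$ be given.

1. For $j=1,\dots,n$, select any $s_j\ne0$ with $y_i^Ts_j=0$ for all $i<j$, and set $y_j=\nabla f(x_0+s_j)-\nabla f(x_0)$.
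2. Set $H_0=\sum_{j=1}^n y_jy_j^T/(y_j^Ts_j)$.
3. For $k=0,1,\dots$, while $g_k=\nabla f(x_k)\ne0$, do
   - 3.1. Set $s=-\alpha H_k^{-1}g_k$ and $y=\nabla f(x_k+s)-g_k$.
   - 3.2. Set $H_{k+1}=H_k+\dfrac{yy^T}{y^Ts}-\dfrac{H_kss^TH_k}{s^TH_ks}$.
   - 3.3. If $y^Ts\le-\frac12g_k^Ts$, *accept* the step and set $x_{k+1}=x_k+s$. Otherwise *reject* it and set $x_{k+1}=x_k$.

Computing $x_k$ takes $n+1+k$ gradients and no function values. With the usual updating of factorizations, the arithmetic averages $O(n^2)$ operations per gradient. The rule in step 1 is a classical way to generate conjugate directions; see Pearson [1969]. Updating at rejected steps in place of a line search is studied by Guo and Lewis [2018].

Steps 1 and 2 are a symmetrization in the sense of Schnabel [1983]. We have $H_0S=\tilde Y$, where

$$\tilde y_j=y_j+\sum_{i>j}\frac{y_i^Ts_j}{y_i^Ts_i}\,y_i .$$

Thus the latest secant equation is unchanged, each older one is corrected only by newer ones, and $\tilde Y^TS$ is symmetric. If $f$ is quadratic, then $Y^TS$ is both triangular and symmetric, so $\tilde Y=Y$ and $H_0$ is the Hessian.

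The rules of Algorithm 2.1 are invariant under linear changes of variables. In the analysis we therefore use the variables in which $A=I$, and the function of Byrd and Nocedal [1989],

$$\psi(H)=\operatorname{trace}H-\ln\det H-n\ge0 .$$

Each gradient difference is $y=\bar Gs$, where $\bar G$ is an average of Hessians. Hence $\|y-s\|\le\delta\|s\|$, that is,

$$\|y\|^2+(1-\delta^2)\|s\|^2\le2\,y^Ts . \tag{2.1}$$

Also $y^Ts\ge(1-\delta)\|s\|^2$.

**Theorem 2.2.** Let $f\in\mathcal F(n,\delta)$. Then $H_0$ is positive definite, and $\psi(H_0)\le n\omega$ in the variables in which $A=I$.

**Proof:** Multiplying both $s_j$ and $y_j$ by a scalar preserves $H_0$ and (2.1), so we may assume that $y_j^Ts_j=1$. Then $H_0=YY^T$, and $Y^TS$ is unit lower triangular. By Hadamard's inequality,

$$\det H_0=(\det S)^{-2}\ge\prod_j\|s_j\|^{-2}.$$

Since $\ln t\le t-1$, we have $\ln\|s_j\|^2\le\omega+(1-\delta^2)\|s_j\|^2-1$. Therefore, by (2.1),

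$$\psi(H_0)\le\sum_j\big(\|y_j\|^2-1+\ln\|s_j\|^2\big)\le\sum_j\big(\omega+\|y_j\|^2+(1-\delta^2)\|s_j\|^2-2\big)\le n\omega .\qquad\blacksquare$$

A related use of triangularity appears in the volume estimates of Betke and Henk [1993]. The next proof adapts the trace and determinant argument of Byrd and Nocedal to a short, fixed step length.

**Theorem 2.3.** Let $f\in\mathcal F(n,\delta)$, $0<\varepsilon<1$, $\lambda>0$, and $\alpha=\frac12e^{-\lambda-2}$. Define

$$c=2-\ln(1-\delta),\qquad T=\frac{L}{\alpha(1-\delta)},\qquad M=2cT+\sqrt{2n\omega T}.$$

Then either Algorithm 2.1 stops earlier at the minimizer, or $x_k$ satisfies (1.3), for every

$$k>\frac{n\omega}{\lambda}+\Big(1+\frac c\lambda\Big)M. \tag{2.2}$$

**Proof:** Take $A=I$. At iteration $i$ define

$$\rho_i=\frac{y^Ts}{s^TH_is},\qquad q_i=\frac{\|H_is\|^2}{s^TH_is}=\frac{\|g_i\|^2}{g_i^TH_i^{-1}g_i}.$$

The BFGS update preserves positive definiteness and multiplies the determinant by $\rho_i$. Since $\|y\|^2\le2y^Ts$,

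$$\psi(H_{i+1})\le\psi(H_i)+2-q_i-\ln\rho_i .$$

If the step is rejected, then $\rho_i>1/(2\alpha)$, so $\psi$ decreases by at least $\lambda$. For any step, the Cauchy–Schwarz inequality gives

$$\rho_i\ge(1-\delta)\|s\|^2/s^TH_is\ge(1-\delta)/q_i .$$

As $\ln q\le q/2$, the increase in $\psi$ is at most $c-q_i/2$. Suppose the first $k$ steps include $k_1$ rejected and $k_2$ accepted ones. Then Theorem 2.2 and $\psi\ge0$ give

$$\lambda k_1+\tfrac12\sum_{\text{accepted}}q_i\le n\omega+ck_2. \tag{2.3}$$

Let $\Delta_i=f(x_i)-f_*$, so that $\|g_i\|^2\ge2(1-\delta)\Delta_i$. At an accepted step, convexity gives

$$\Delta_{i+1}\le\Delta_i+(g_i+y)^Ts\le\Delta_i-\frac{\alpha\|g_i\|^2}{2q_i}\le\Delta_i\exp\Big(-\frac{\alpha(1-\delta)}{q_i}\Big).$$

Now suppose $\Delta_k>\varepsilon\Delta_0$. Then $\sum_{\text{accepted}}1/q_i<T$. By the Cauchy–Schwarz inequality and (2.3), $k_2^2\le2T(n\omega+ck_2)$, and so $k_2\le M$. Then (2.3) gives $k_1\le(n\omega+cM)/\lambda$, so (2.2) fails. ■

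**Corollary 2.4.**

(a) With $\alpha=\frac12e^{-3}$, which uses no information about $f$ or $\varepsilon$, Algorithm 2.1 achieves (1.3) on $\mathcal F(n,\delta)$ within

$$n+2+\tfrac32n\omega+O\big((1+\omega)^2L/(1-\delta)\big)$$

evaluations. The implied constant is absolute.

(b) Under (1.4), for a suitable $\alpha$ depending on $n,\delta,\varepsilon$, it achieves (1.3) within $n+(1+o(1))\,n\omega/\ln R$ evaluations.

**Proof:** We have $1/(1-\delta)\le2e^\omega$ and $c\le3+\omega$. For (a), take $\lambda=1$ and use $(1+c)M\le3(1+c)^2T+n\omega/2$.

For (b), fix $\gamma\in(0,1)$ and take $\lambda=(1-\gamma)\ln R$. Then $T=n\omega R^{-\gamma+o(1)}$ and $c/\lambda\to0$, so $M=o(n\omega/\ln R)$. Also $n\omega/\ln R\ge R\ln2/\ln R\to\infty$. The count is therefore $n+(1+o(1))\,n\omega/((1-\gamma)\ln R)$. Now let $\gamma$ tend to zero sufficiently slowly. ■

If $\delta$ and $\varepsilon$ are fixed, Theorem 2.3 shows that $\alpha=(\ln n)^4/n$ attains the bound in (b). In that case the method need not know either of them.

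## 3. A lower bound for all deterministic methods

We now show that the second term in Corollary 2.4(b) cannot be reduced. Section 3.1 constructs secant equations that leave the curvature on a large subspace undetermined. Section 3.2 shows how to realize such equations by smooth functions, each evaluation of which reveals only one product with an unknown matrix. Section 3.3 bounds the number of products needed to minimize a quadratic on the concealed subspace. Section 3.4 combines these results in a resisting oracle argument in the manner of Nemirovsky and Yudin [1983]. Section 3.5 states the conclusions.

Let $e_j$ be the $j$th unit vector, $E_j=\operatorname{span}(e_1,\dots,e_j)$, and $E_0=\{0\}$. In Sections 3.1 and 3.2 we fix

$$0<\theta<\delta_1<\delta<1,\qquad a=\sqrt{1-\theta^2},\qquad \Gamma\ge1,$$

and an integer $m<n$ with $a^{2m}\le\frac12$. We set $r=\lfloor(n-1)/m\rfloor$.

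### 3.1. Secant equations that conceal curvature

**Lemma 3.1.** There are vectors $\eta_1,\dots,\eta_{n-1}$, and orthonormal vectors $u_1,\dots,u_r\in E_{n-1}$, such that for each $j$,

$$\eta_j\in E_j,\qquad\eta_j^Te_j=1,\qquad\|\eta_j\|^2\le a^{-2},$$

and the orthogonal projection of $\eta_j$ onto $U=\operatorname{span}(u_1,\dots,u_r)$ is $c_ju_i$ for some $i$, with $c_j^2\le2\theta^2a^{2m-2}$.

**Proof:** Divide the first $rm$ coordinates into $r$ consecutive blocks of length $m$, and set $\eta_j=e_j$ for $j>rm$. Within a block, number the coordinates $1,\dots,m$ and define

$$t_0=0,\qquad t_l=at_{l-1}+\theta e_l,\qquad\eta_l=e_l-(\theta/a)\,t_{l-1}.$$

Then $\|t_l\|^2=1-a^{2l}$, so $\|\eta_l\|^2\le1+\theta^2/a^2=a^{-2}$. Moreover,

$$t_m^T\eta_l=a^{m-l}\,t_l^T\eta_l=a^{m-l}\theta\,(1-\|t_{l-1}\|^2)=\theta a^{m+l-2}.$$

Let $u_i$ be the vector $t_m/\|t_m\|$ of block $i$, and use $\|t_m\|^2\ge\frac12$. ■

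Think of $e_j$ as a step and $\eta_j$ as its gradient difference. Then $Y^TS$ is unit triangular, as in Section 2, but every column of $Y$ is nearly orthogonal to $U$. This could not happen if $Y^TS$ were symmetric. It allows the curvature on $U$ to be very small.

To make this precise, let $\mathcal A$ be the set of symmetric matrices $A$ with

$$0\prec A\preceq I,\qquad\eta_j^TA^{-1}\eta_j\le\frac1{1-\delta_1^2}\quad(j<n),\qquad e_n^TA^{-1}e_n\le\Gamma. \tag{3.1}$$

This set contains $I$. It is compact, because $\eta_1,\dots,\eta_{n-1},e_n$ is a basis and so $A^{-1}$ is bounded on it. The next lemma deforms any $A\in\mathcal A$ into a matrix that maps $e_j$ to $\eta_j$, by a formula whose coefficients do not depend on $A$.

**Lemma 3.2.** For $j<n$ and $t\in[0,1]$, let

$$J=I-te_j\eta_j^T,\qquad G=(2t-t^2)\,\eta_j\eta_j^T. \tag{3.2}$$

Then for every $A\in\mathcal A$,

$$(1+\delta_1)^{-1}A\preceq J^TAJ+G\preceq(1-\delta_1)^{-1}A .$$

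**Proof:** Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm defined by $A$. Let $e=e_j$ and $p=A^{-1}\eta_j$. Then

$$\langle p,e\rangle=1,\qquad\sigma:=|e|^2\le1,\qquad\kappa:=|p|^2\le(1-\delta_1^2)^{-1}.$$

With $\zeta=\langle p,z\rangle$, the quadratic form of $J^TAJ+G$ is

$$Q_t(z)=|z|^2+2t\zeta\langle p-e,z\rangle-t^2(1-\sigma)\zeta^2 .$$

Since $|p-e|^2\le\kappa-1$,

$$2\zeta\langle p-e,z\rangle\le\big(\langle p,p-e\rangle+|p|\,|p-e|\big)|z|^2\le\big(\kappa-1+\sqrt{\kappa(\kappa-1)}\big)|z|^2\le\frac{\delta_1}{1-\delta_1}|z|^2 .$$

This proves the upper bound.

As $Q_t(z)$ is concave in $t$ and $Q_0(z)=|z|^2$, it suffices to prove the lower bound for $t=1$. Let $z'=z-\zeta e$. Then $\langle p,z'\rangle=0$ and $Q_1(z)=|z'|^2+\zeta^2$. Also $|e-p/\kappa|^2=\sigma-1/\kappa\le\delta_1^2$. Hence

$$|z|^2=|z'|^2+\sigma\zeta^2+2\zeta\langle e-p/\kappa,z'\rangle\le(1+\delta_1)\,Q_1(z).\qquad\blacksquare$$

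### 3.2. Functions that reveal one matrix-vector product per evaluation

A *template* is a pair of $C^\infty$ maps $Z:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$, with $Z(z)=z$ and $h(z)=0$ outside a compact set. For symmetric $A$ it defines

$$\phi_A(z)=\tfrac12Z(z)^TAZ(z)+h(z).$$

Given the template, $\phi_A(z)$ and $\nabla\phi_A(z)$ are determined by the single product $AZ(z)$. The Hessian is $Z'(z)^TAZ'(z)+G_A(z)$, where

$$G_A(z)=\nabla^2h(z)+\sum_l(AZ(z))_l\,\nabla^2Z_l(z).$$

For a subspace $V$, let $\mathcal A(V)$ be the set of $A\in\mathcal A$ with $Av=v$ for all $v\in V$. It is compact and contains $I$. Call a pair $(J,G)$, with $G$ symmetric, *good for $V$* if

$$(1+\delta)^{-1}B\prec J^TBJ+G\prec(1-\delta)^{-1}B\quad\text{for all }B\in\mathcal A(V).$$

The good pairs form an open set. By Lemma 3.2 it contains the pairs (3.2), including $(I,0)$.

Call a template *admissible for $V$* if $(Z'(z),G_A(z))$ is good for $V$ for all $z$ and all $A\in\mathcal A(V)$. Admissibility persists when $V$ is enlarged. It implies that $\phi_A\in\mathcal F(n,\delta)$ for all $A\in\mathcal A(V)$, with $A/(1-\delta^2)$ as the matrix in (1.2).

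Finally, a template has *level $j$* if $Z(Dz)=DZ(z)$ and $h(Dz)=h(z)$ for every diagonal matrix $D$ with entries $\pm1$ that fixes $E_j$ pointwise. Level $j-1$ implies level $j$. For a template of level $j$ and $z\in E_j$, the vectors $Z(z)$ and $\nabla\phi_I(z)$ lie in $E_j$, and $Z'(z)$ and $G_I(z)$ commute with each such $D$.

The next lemma modifies a template so that a short step along $e_j$ reveals nothing about $A$.

**Lemma 3.3.** Let $1\le j<n$, let $(Z,h)$ have level $j$ and be admissible for $V$, and let $\bar z\in E_j$ satisfy $Z(\bar z)\in V$. Then for every sufficiently small $\rho>0$ there is a template $(\tilde Z,\tilde h)$ of level $j$, admissible for $V$, such that:

(i) it equals $(Z,h)$ where $\|z-\bar z\|\ge\rho$;

(ii) it gives the same $\phi_I(\bar z)$ and $\nabla\phi_I(\bar z)$;

(iii) $\tilde Z(\bar z+\tau e_j)=Z(\bar z)$ for all sufficiently small $|\tau|$.

**Proof:** We first construct a path of good pairs. Follow $(Z'(z),G_I(z))$ along the ray $z=\bar z+\tau e_j$, $\tau\ge0$, until it equals $(I,0)$. Then follow (3.2) from $t=0$ to $t=1$. After reparametrization this gives a $C^\infty$ path $(J(t),G(t))$, $0\le t\le1$, with

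$$J(0)=Z'(\bar z),\qquad G(0)=G_I(\bar z),\qquad J(1)e_j=0 .$$

All matrices on the path commute with the matrices $D$ of level $j$.

Let $v=Z(\bar z)$ and $\chi=h+v^TZ-\frac12v^Tv$. For $A\in\mathcal A(V)$ we have $Av=v$, so

$$\phi_A=\tfrac12(Z-v)^TA(Z-v)+\chi,\qquad G_A=\nabla^2\chi+\sum_l\big(A(Z-v)\big)_l\nabla^2Z_l . \tag{3.3}$$

In particular $G(0)=\nabla^2\chi(\bar z)$.

Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$, zero on $(-\infty,0]$ and one on $[1,\infty)$. Use the logarithmic cutoff

$$t=t(d)=\beta\big(\rho\ln(\rho/\|d\|)\big),\qquad t(0)=1 .$$

It is zero for $\|d\|\ge\rho$ and one near $d=0$. It satisfies $\|\nabla t\|=O(\rho/\|d\|)$ and $\|\nabla^2t\|=O(\rho/\|d\|^2)$. Define

$$\tilde Z(\bar z+d)=v+J(t)d+(1-t)\big(Z(\bar z+d)-v-J(0)d\big),$$

$$\tilde\chi(\bar z+d)=\chi(\bar z+d)+\tfrac12d^T\big(G(t)-G(0)\big)d,$$

and $\tilde h=\tilde\chi-v^T\tilde Z+\frac12v^Tv$. This is a template of level $j$ that satisfies (i) and (iii). Equation (3.3) holds for it as well, which gives (ii).

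For $0<\|d\|\le\rho$, differentiation gives

$$\tilde Z-v=O(\|d\|),\qquad\tilde Z'=J(t)+O(\rho),\qquad\nabla^2\tilde Z_l=O(\rho/\|d\|),\qquad\nabla^2\tilde\chi=G(t)+O(\rho),$$

with constants independent of $\rho$ and $d$. By (3.3), the new pair $(\tilde Z',\tilde G_A)$ is within $O(\rho)$ of $(J(t),G(t))$, uniformly for $A\in\mathcal A(V)$. At $d=0$ it equals $(J(1),G(1))$. The path is a compact subset of the open set of good pairs, so the new template is admissible when $\rho$ is small. ■

We also need to move finitely many points slightly without changing the data there.

**Lemma 3.4.** Let $1\le j\le n$, let $(Z,h)$ have level $j$ and be admissible for $V$, and let $z_0,\dots,z_p\in E_j$ be distinct. There are constants $\rho,\bar\sigma,c_0>0$ with the following property. Whenever all $|\sigma_i|\le\bar\sigma$, there is a template $(\tilde Z,\tilde h)$ of level $j$, admissible for $V$, with

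$$(\tilde Z,\tilde h)(z+\sigma_ie_j)=(Z,h)(z)\quad\text{for }\|z-z_i\|\le\rho,\ \ i=0,\dots,p,$$

and $|\tilde\phi_A(z)-\frac12z^TAz|\le c_0$ for all $z$ and all $A\in\mathcal A$.

**Proof:** Choose $\rho$ so that the $z_i$ are more than $6\rho$ apart. Let $\beta$ be a radial $C^\infty$ function that is one on $\|z\|\le2\rho$ and zero on $\|z\|\ge3\rho$. Compose $Z$ and $h$ with

$$\Theta(z)=z-\sum_i\sigma_i\,\beta(z-z_i)\,e_j .$$

The composition has level $j$, and the stated identity holds if $\bar\sigma\le\rho$. The map $\Theta$ is the identity outside a fixed compact set, which gives $c_0$. As $\bar\sigma\to0$, $\Theta$ tends to the identity uniformly, together with its first two derivatives. The pairs $(Z'(z),G_A(z))$, for $z\in\mathbb R^n$ and $A\in\mathcal A(V)$, form a compact set of good pairs. Hence admissibility is preserved for small $\bar\sigma$. ■

### 3.3. Quadratics with a constrained inverse

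The Hessian on the concealed subspace must obey (3.1). This restricts its inverse only along a few given vectors, which is much weaker than a bound on its smallest eigenvalue. The constant in (1.5) depends on exploiting the difference. The use of Wishart matrices, and of the conditional law of their Schur complements, follows Braverman, Hazan, Simchowitz, and Woodworth [2020].

We use three standard facts. Let $M=FF^T$, where $F$ is a $d\times p$ matrix of independent standard normal entries and $p\ge d$.

- For a fixed unit vector $v$, the variables $v^TMv$ and $1/(v^TM^{-1}v)$ are $\chi^2$ with $p$ and $p-d+1$ degrees of freedom, respectively (Muirhead [1982], Section 3.2).
- $\|F\|\le\sqrt d+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek [2001]).
- A $\chi^2$ variable $X$ with $\nu$ degrees of freedom has $\mathbb E\,e^{X/4}=2^{\nu/2}$, and $\Pr(X\le t\nu)\le(te^{1-t})^{\nu/2}$ for $0<t<1$.

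**Lemma 3.5.** For each $\gamma\in(0,\frac14)$ there is $c_\gamma\ge1$ with the following property. Let $0<\varepsilon\le\frac12$, and let $r\ge c_\gamma L$ and $d\le r+1$ be integers. Let $v_1,\dots,v_{r+1}\in\mathbb R^d$ have length at most one, and let $b\in\mathbb R^d$ be nonzero. Suppose a deterministic measurable procedure computes $\hat u$ from at most $d-\gamma r-1$ products of an unknown symmetric matrix $C$ with vectors of its choice. Then there is a $C$ with

$$0\prec C\preceq I,\qquad v_i^TC^{-1}v_i\le c_\gamma(r/L)^{1+\gamma}\quad\text{for all }i,$$

for which $q(u)=\frac12u^TCu-b^Tu$ satisfies $q(\hat u)-q_*\ge\frac85\varepsilon\,|q_*|$.

**Proof:** Count $\hat u$ as one more query, and orthonormalize. We may then assume that the queries $p_1,\dots,p_k$ are orthonormal, that $k=\lfloor d-\gamma r\rfloor$, and that $\hat u$ lies in their span. Let

$$\nu=\lceil2/\gamma\rceil+\lfloor\gamma L/40\rfloor .$$

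If $c_\gamma$ is large, then $r$ is large and $\nu\le\gamma r/16$. Let $M=FF^T$ with $F$ as above and of size $d\times(d+\nu-1)$. Run the procedure on $M/(16r)$. The relative error of the best point of a subspace does not depend on the scale of the matrix, so we compute it with $M$.

Let $M_i$ be the Schur complement of $M$ on the orthogonal complement of $p_1,\dots,p_i$. Conditionally on the first $i$ products, $M_i$ has the law of $F_iF_i^T$ with $F_i$ standard normal of size $(d-i)\times(d-i+\nu-1)$. To see this for $i=1$, rotate so that $p_1=e_1$, and write $F$ as a first row $g^T$ above a matrix $F'$. The product reveals only $\|g\|^2$ and $F'g$. The matrix $M_1=F'(I-gg^T/\|g\|^2)F'^T$ is independent of these and has the stated law. After $i$ products, $M$ is a known matrix plus $0\oplus M_i$, so the argument can be repeated.

Let $\Delta_i$ be the error in $\frac12u^TMu-b^Tu$ at its minimizer over $\operatorname{span}(p_1,\dots,p_i)$, and let $\xi_i$ be the residual there. It is determined by the first $i$ products, is orthogonal to this span, and is almost surely nonzero for $i\le k$. Block elimination gives

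$$\Delta_i=\tfrac12\xi_i^TM_i^{-1}\xi_i,\qquad\Delta_i-\Delta_{i+1}=\frac{(p_{i+1}^T\xi_i)^2}{2\,p_{i+1}^TM_ip_{i+1}} .$$

Therefore

$$1-\frac{\Delta_{i+1}}{\Delta_i}\le\frac{X_i}{X_i'},\qquad X_i=\frac{\|\xi_i\|^2}{\xi_i^TM_i^{-1}\xi_i},\qquad X_i'=p_{i+1}^TM_ip_{i+1}.$$

Here $X_i$ is $\chi^2$ with $\nu$ degrees of freedom, and $X_i'$ is $\chi^2$ with at least $\gamma r$. Consider the following events, where $i$ runs over $0,\dots,k-1$ and $k\le r$.

| Event | Probability of failure at most |
|---|---|
| all $X_i'\ge\gamma r/2$ | $re^{-\gamma r/16}$ |
| all $X_i\le\gamma r/4$ | $re^{-\gamma r/32}$ |
| $\sum_iX_i\le10r\nu$ | $1/10$ |
| $M\preceq16rI$ | $e^{-r/2}$ |
| all $v_l^TM^{-1}v_l\le(e/\nu)(20r)^{2/\nu}$ | $1/10$ |

The third bound is Markov's inequality. The others follow from the facts above and the union bound. For large $r$ there is thus a positive definite $M$ for which all five events occur. Fix it.

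Each ratio $X_i/X_i'$ is at most $\frac12$, and their sum is at most $20\nu/\gamma$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$ and $\nu\le3/\gamma+\gamma L/40$,

$$\Delta_k/\Delta_0\ge e^{-40\nu/\gamma}\ge\varepsilon\,e^{-120/\gamma^2}.$$

Now shrink the part of $M$ that the procedure has not seen. Let $\tau=\frac18e^{-120/\gamma^2}$ and

$$M'=M-(1-\tau)(0\oplus M_k),\qquad C=M'/(16r).$$

Since $M\succeq0\oplus M_k$, we have $\tau M\preceq M'\preceq M$. The products with $p_1,\dots,p_k$ are unchanged, and so is the least value on their span. The remaining error becomes $\Delta_k'=\Delta_k/\tau\ge8\varepsilon\Delta_0$, and the initial error is at most $\Delta_0+\Delta_k'$. The relative error of $\hat u$ is therefore at least $8\varepsilon/(1+8\varepsilon)\ge\frac85\varepsilon$.

Finally, $C\preceq I$. Using $2/\nu\le\gamma$ and $\nu^{2/\nu}\le3$,

$$v_l^TC^{-1}v_l\le\frac{16e}{\tau}\,\frac r\nu\,(20r)^{2/\nu}\le\frac{48e}{\tau}\,\frac r\nu\Big(\frac{20r}{\nu}\Big)^\gamma .$$

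As $\nu\ge\gamma L/40$, this is at most $c_\gamma(r/L)^{1+\gamma}$ for large $c_\gamma$. ■

### 3.4. The lower bound

**Theorem 3.6.** Under (1.4),

$$N(n,\delta,\varepsilon)\ge n+(1-o(1))\,n\omega/\ln R .$$

This remains true if $f$ is required to be $C^\infty$ and quadratic outside a compact set.

**Proof:** *Parameters.* Fix $\gamma\in(0,\frac14)$, and define $\theta$, $\delta_1$, and $m$ by

$$a^2=1-\theta^2=e^{-(1-2\gamma)\omega},\qquad1-\delta_1^2=e^{-(1-\gamma)\omega},\qquad m=\Big\lceil\frac{(1+2\gamma)\ln R}{(1-2\gamma)\,\omega}\Big\rceil .$$

By (1.4), $m\to\infty$ and

$$r=\Big\lfloor\frac{n-1}m\Big\rfloor=(1+o(1))\,\frac{1-2\gamma}{1+2\gamma}\,\frac{n\omega}{\ln R}. \tag{3.4}$$

Hence eventually $c_\gamma\le r/L\le R$. Let $\Gamma=c_\gamma R^{1+\gamma}$. Since $a^{2m}\le R^{-1-2\gamma}$, eventually

$$a^{2m}\,\Gamma\le\gamma/2 . \tag{3.5}$$

Let $k=\lfloor(1-\gamma)r\rfloor$. We show that no method using at most $n+k$ evaluations guarantees (1.3). By (3.4) this proves the theorem, since $\gamma$ is arbitrary. We may assume that the method never repeats a point.

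*First stage.* Fix a nonzero $b\in\mathbb R^n$. We answer the method's requests while choosing vectors $w_1,w_2,\dots$ one at a time. When $j$ of them have been chosen, let

$$W_jx=\sum_{l\le j}(w_l^Tx)\,e_l .$$

Write $x_0,x_1,\dots$ for the points evaluated so far, and $z_i=W_jx_i$. We maintain a template and a subspace $V$ with the following properties.

1. The vectors $b,w_1,\dots,w_j$ are linearly independent, and the points $z_i$ are distinct.
2. The template has level $j$ and is admissible for $V$, and $V\subset E_j$ is the span of the vectors $Z(z_i)$.
3. The value and gradient returned at $x_i$ are $\phi_I(z_i)-b^Tx_i$ and $W_j^T\nabla\phi_I(z_i)-b$.

Since $Z(z_i)\in V$, property 3 also holds with $\phi_I$ replaced by $\phi_A$, for any $A\in\mathcal A(V)$.

Initially $j=0$, $Z(z)=z$, $h=0$, and $V=\{0\}$, and the answer at $x_0=0$ is the value $0$ and the gradient $-b$. Suppose that $j<n-1$ and the method requests a new point $x$. There are two cases.

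If $W_jx$ differs from all the $z_i$, call the evaluation *ordinary*. We answer according to property 3 and add $Z(W_jx)$ to $V$. All three properties persist, and $\dim V$ grows by at most one.

Otherwise $W_jx=z_p$ for exactly one $p$, and we call the evaluation *exploratory*. We proceed as follows.

- Apply Lemma 3.3 with index $j+1$ at $\bar z=z_p$, with $\rho$ so small that no other $z_i$ is affected.
- Choose $w_{j+1}\notin\operatorname{span}(b,w_1,\dots,w_j)$ with $w_{j+1}^T(x-x_p)\ne0$. This is possible because $j+1<n$, so that only two proper subspaces are excluded.
- Scale $w_{j+1}$ to be sufficiently small, and apply Lemma 3.4 with index $j+1$ and $\sigma_i=w_{j+1}^Tx_i$.

The new template has, at $W_{j+1}x_i=z_i+\sigma_ie_{j+1}$, the values of $Z$, $\phi_I$, and $\nabla\phi_I$ that the old one had at $z_i$. These gradients lie in $E_j$, so $W_{j+1}^T$ and $W_j^T$ agree on them. Thus all previous answers remain valid. Moreover,

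$$W_{j+1}x=\big(z_p+w_{j+1}^T(x-x_p)\,e_{j+1}\big)+\sigma_pe_{j+1}.$$

By Lemmas 3.4 and 3.3(iii), the new $Z$ maps this point to the old value $Z(z_p)\in V$. We answer at $x$ according to property 3. The three properties now hold for $j+1$, and $V$ has not changed.

The first stage ends when $j=n-1$. If the method stops earlier, we complete the stage ourselves by exploratory evaluations at nonzero points in the null space of $W_j$.

*The family of functions.* Let $w_n=cb$ with $c>0$ small, and apply Lemma 3.4 once more, with index $n$ and $\sigma_i=w_n^Tx_i$. Then $W=W_n$ is nonsingular. For each $A\in\mathcal A(V)$, the function

$$f_A(x)=\phi_A(Wx)-b^Tx$$

belongs to $\mathcal F(n,\delta)$ and agrees with all answers given so far. It is $C^\infty$ and quadratic outside a compact set, and $f_A(0)=0$. Let $q_A(u)=\frac12u^TAu-e_n^Tu$. Since $e_n^TWx=c\,b^Tx$, Lemma 3.4 gives

$$|f_A(x)-c^{-2}q_A(cWx)|\le c_0\quad\text{for all }x, \tag{3.6}$$

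where $c_0$ does not depend on $c$ or $A$.

Suppose the method stopped before the end of the first stage. Then $\hat x$ does not depend on $c$. We have $f_I(\hat x)\ge-c_0-b^T\hat x$, while $\min f_I\le c_0-1/(2c^2)$. Hence (1.3) fails for $f_I$ when $c$ is small.

In the remaining case, choose $c$ so small that $6c_0c^2\le\varepsilon/2$. Since $A\preceq I$, we have $|\min q_A|\ge\frac12$. Therefore, by (3.6), if (1.3) holds for $f_A$, then

$$q_A(cW\hat x)-\min q_A\le\varepsilon|\min q_A|+3c_0c^2\le\tfrac32\varepsilon\,|\min q_A| . \tag{3.7}$$

*Second stage.* Suppose the first stage contained $k_1$ ordinary evaluations. It also contained the evaluation at $x_0$ and $n-1$ exploratory ones, so at most $k-k_1$ evaluations remain. Also $\dim V\le k_1$. Define

$$X=(U\cap V^\perp)\oplus\operatorname{span}(e_n),\qquad d=\dim X,$$

and let $P$ be the orthogonal projection onto $X$. Then $V\subset X^\perp$ and $r-k_1+1\le d\le r+1$.

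For a symmetric operator $C$ on $X$, let $A$ equal $C$ on $X$ and the identity on $X^\perp$. Each further evaluation of $f_A$ can be computed from one product with $C$. The method thus defines a procedure that computes $\hat u=P(cW\hat x)$ from at most

$$k-k_1\le d-\gamma r-1$$

products. Apply Lemma 3.5 to it, with linear term $e_n$ and vectors $Pu_1,\dots,Pu_r,e_n$. Let $C$ be the resulting matrix.

We check that $A\in\mathcal A(V)$. Clearly $0\prec A\preceq I$, $Av=v$ on $V$, and $e_n^TA^{-1}e_n\le\Gamma$. Since $X\subset U\oplus\operatorname{span}(e_n)$ and $\eta_j^Te_n=0$, Lemma 3.1 gives $P\eta_j=c_jPu_i$. Using $\theta^2\le\omega$ and (3.5),

$$\eta_j^TA^{-1}\eta_j\le\|\eta_j\|^2+c_j^2\,\Gamma\le a^{-2}\big(1+2\theta^2a^{2m}\Gamma\big)\le e^{(1-2\gamma)\omega}(1+\gamma\omega)\le\frac1{1-\delta_1^2}.$$

So (3.1) holds. Hence $f_A\in\mathcal F(n,\delta)$, and the method applied to $f_A$ makes exactly the run described above.

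Finally, $q_A(u)\ge q_A(Pu)$ for all $u$, and $q_A$ attains its minimum on $X$. Lemma 3.5 therefore gives

$$q_A(cW\hat x)-\min q_A\ge\tfrac85\varepsilon\,|\min q_A| .$$

This is incompatible with (3.7), so (1.3) fails for $f_A$. ■

### 3.5. The cost of inconsistent secant equations

**Theorem 3.7.** Under (1.4),

$$N(n,\delta,\varepsilon)=n+(1+o(1))\,\frac{n\omega}{\ln(n\omega/L)},$$

and Algorithm 2.1 with a suitable $\alpha$ attains this count.

**Proof:** Combine Corollary 2.4(b) and Theorem 3.6. ■

**Corollary 3.8.**

(a) For fixed $\delta\in(0,1)$ and $\varepsilon\in(0,\frac12]$,

$$N(n,\delta,\varepsilon)=n+(1+o(1))\,n\omega/\ln n .$$

(b) For fixed $\delta\in(0,1)$ and $\beta\in(0,1)$,

$$N(n,\delta,e^{-n^\beta})=n+(1+o(1))\,n\omega/((1-\beta)\ln n) .$$

(c) For fixed $\varepsilon\in(0,\frac12]$ and any sequence $\delta_n\in(0,1)$, the difference $N(n,\delta_n,\varepsilon)-n$ is bounded above if and only if $\delta_n=O(n^{-1/2})$.

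**Proof:** Parts (a) and (b) are special cases of Theorem 3.7. In (c), if $\delta_n=O(n^{-1/2})$, then $n\omega$ is bounded and Corollary 2.4(a) applies. Otherwise $n\delta_n^2\to\infty$ along a subsequence. As $N$ is nondecreasing in $\delta$, we may replace $\delta_n$ by $\min\{\delta_n,\frac12\}$. Then (1.4) holds along the subsequence, and $n\omega/\ln R\to\infty$. ■

The two proofs give the same explanation of (1.5). About $n$ evaluations are needed to find the scale of $f$ in every direction. Because the secant equations are inconsistent, each of them can leave behind an error of $\omega$ in $\psi$, and in the worst case each later evaluation removes only about $\ln R$ of the total. No other symmetrization of $Y$, and no use of function values or line searches, can improve either term for a deterministic method.

Three limitations should be noted. The lower bound does not cover randomized methods. Outside the range (1.4), for instance when $\ln(1/\varepsilon)$ is comparable to $n\omega$ or larger, we have the upper bounds of Section 2 but do not claim that they are sharp. Finally, the functions of Section 3.4 may be extremely ill-conditioned and vary on widely separated scales, so the results do not determine the best count when a moderate bound on the condition number of $A$ is known, or when arithmetic is inexact.
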